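\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf The Average-Case Complexity of Adaptive Sieving for Sparse Optimization Problems with Application to Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive sieving (AS) solves a sparse convex problem through a sequence of reduced problems, releasing after each one all indices that violate the optimality conditions. Yuan, Chang, Sun and Toh proved that it terminates and asked for its average-case complexity. We answer this question for independent random penalty weights with hazard rate at most $1/\sigma$. If the structure matrix has full row rank, then for every smooth convex loss the unmodified method finds an exact solution in $O((1+\sqrt\kappa)\log(2+\kappa k))$ rounds on average and releases $O((1+\kappa^{5/2})k)$ indices. Here $k$ measures the sparsity of the solution, $R$ bounds its blocks, $L$ is a restricted smoothness constant and $\kappa=LR/\sigma$. No form of strong convexity or incoherence is assumed. We prove a matching lower bound on the number of rounds; without randomness, that number can be linear. The rank condition cannot be dropped: for convex clustering of $n$ points with random weights, AS and its enhanced version can need $\Omega(n^{1/9})$ rounds. Within each subproblem of the augmented Lagrangian method, the logarithmic bound holds for every structure matrix.
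\end{abstract}

\noindent\textbf{Keywords:} Adaptive sieving, working set methods, smoothed analysis, structured sparsity, convex clustering.\\[3pt]
\textbf{AMS subject classification:} 90C06, 90C25, 90C60, 68Q87

\section{Introduction and Related Work}

Many estimators in statistics and machine learning are solutions of
\begin{equation}\label{eq:P}
\min_{x}\quad F(x):=f(x)+\sum_{j=1}^m w_j\|B_jx\|,
\end{equation}
where $f$ is a differentiable convex function, $w_1,\dots,w_m>0$ are weights, and the matrices $B_j$ are the row blocks of a structure matrix $B$. When $B$ is the identity, \eqref{eq:P} includes the lasso, the group lasso and sparse logistic regression. Another case is the convex clustering model for data $a_1,\dots,a_n\in\R^d$ on a graph with edge set $E$:
\begin{equation}\label{eq:cc}
\min_{x_1,\dots,x_n\in\R^d}\quad \frac12\sum_{i=1}^n\|x_i-a_i\|^2+\sum_{(i,i')\in E}w_{ii'}\|x_{i'}-x_i\|.
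\end{equation}

At a solution $x^*$, most blocks $B_jx^*$ usually vanish. Adaptive sieving (AS) guesses a set of vanishing blocks, solves the smaller problem in which they are fixed at zero, releases every block that violates the Karush--Kuhn--Tucker (KKT) conditions, and repeats. It was developed for $B$ equal to the identity in \cite{LYST,YLST}, and the same loop is used to correct the strong screening rules of \cite{strong}. Yuan, Chang, Sun and Toh \cite{YCST} extended it to general $B$ and added an enhanced version (EAS). In experiments it needs remarkably few rounds: at most five per problem in \cite{YLST}, on instances with up to $1.2\cdot10^6$ variables. The theory in these papers gives only finite termination, and the average-case complexity of AS and EAS is posed as an open problem at the end of \cite{YCST}.

The existing quantitative results do not explain these observations. For $B$ equal to the identity, an argument of Clarkson \cite{Clarkson} bounds the number of rounds by the size of the optimal support plus one. Johnson and Guestrin \cite{Blitz} obtain guaranteed progress per round by choosing the working set differently. Cheng and Wong \cite{DWS} bound working sets by a quantity polynomial in the inverse accuracy, and a recent sieving scheme for linear programming has a sublinear rate \cite{HPR}. Geometric convergence with sparse iterates is known for homotopy methods \cite{XZ,ZLZ}, under lower bounds on restricted eigenvalues. Such bounds fail when some features are nearly collinear.

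We follow the approach of smoothed analysis \cite{ST}: the loss is arbitrary and only the weights are random, as they are in the randomized lasso \cite{MB}. Earlier smoothed analyses perturb the design matrix to bound the length of the lasso path \cite{LS}, or add a random quadratic that makes the objective strongly convex \cite{CC}. Perturbing the weights of the lasso adds no curvature, so a different mechanism is needed.

The mechanism is the following. While a block is sieved, the algorithm knows only that its weight exceeds all of its past multipliers. If its multiplier now moves by $\delta$, a violation has probability at most $\delta/\sigma$ and size at most $\delta$. The expected violation is therefore quadratic in the movement of the multipliers, which smoothness bounds by the last decrease of the objective. By duality, the violations in turn bound the remaining optimality gap. Hence the gap is controlled by the progress just made, and it decreases geometrically.

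Our contributions are as follows.
\begin{itemize}
\item For $B$ of full row rank, we prove that AS finds an exact solution in an expected number of rounds logarithmic in the sparsity, and releases a number of blocks linear in the sparsity (Theorem \ref{thm:upper} and Proposition \ref{prop:logistic}). To our knowledge, this is the first such bound for arbitrary smooth convex losses.
\item We prove that the bound on the rounds is tight up to a constant factor, in both the size of the problem and the noise level (Theorem \ref{thm:lower}).
\item We extend the upper bounds to warm starts along a solution path and, for every $B$, to the subproblems of the augmented Lagrangian method (Proposition \ref{prop:warm}).
\item We show that for convex clustering, where $B$ has dependent rows, AS and EAS can need polynomially many rounds even with random weights (Theorem \ref{thm:cc}).
\end{itemize}

Several tools come from earlier work. Deferring the exposure of a random coefficient is standard in smoothed analysis \cite{BV}, and hazard rate conditions appear in the study of perturbed bandit algorithms \cite{ALT}. Counting indices by an upper sparse eigenvalue follows \cite{BC}. The linear averaging weights and the chain behind our lower bounds are adapted from the theory of accelerated methods \cite{Nesterov}.

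Section 2 contains the upper bounds and the matching lower bound. Section 3 treats convex clustering, and Section 4 concludes.
\medskip

\textbf{Notation}. We write $[m]=\{1,\dots,m\}$ and $v_+=\max\{v,0\}$. The norm $\|\cdot\|$ is Euclidean, $\one$ denotes an indicator, and logarithms are natural. Vectors of the same size as $Bx$ are divided into blocks $u_1,\dots,u_m$ as the rows of $B$ are. The optimal value of \eqref{eq:P} is $F^*$.

\section{The Average-Case Complexity of Adaptive Sieving}

Throughout, $F$ is assumed to have bounded level sets almost surely. For $I\subseteq[m]$, the reduced problem
\begin{equation}\tag{$P(I)$}
\min_x\ \{F(x)\mid B_jx=0 \text{ for all } j\in I\}
\end{equation}
then has a solution. A point $x$ solves it if and only if, for some $u$,
\begin{equation}\label{eq:kkt}
\left\{\begin{array}{ll}
\nabla f(x)+B^Tu=0,&\\
B_jx=0,& j\in I,\\
\|u_j\|\le w_j,\quad \langle u_j,B_jx\rangle=w_j\|B_jx\|,& j\notin I.
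\end{array}\right.
\end{equation}
We call $(x,u)$ a KKT pair of $P(I)$, and we write $(x^*,u^*)$ for a KKT pair of $P(\emptyset)$, which is \eqref{eq:P}. Algorithm \ref{alg:as} is Algorithm 1 of \cite{YCST} for problem \eqref{eq:P}, with zero tolerance and with violations tested block by block.

\begin{algorithm}[ht]
\caption{Adaptive sieving \cite{YCST}}\label{alg:as}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an index set $I^0\subseteq[m]$.
\FOR{$t=0,1,2,\dots$}
\STATE Solve $P(I^t)$ by any method, obtaining $x^t$ and multipliers $u^t_j$ for $j\notin I^t$.
\STATE Choose $(u_j^t)_{j\in I^t}$ to minimize $\sum_{j\in I^t}(\|u^t_j\|-w_j)_+^2$ subject to $\nabla f(x^t)+B^Tu^t=0$.
\STATE Let $J^t=\{j\in I^t\mid \|u^t_j\|>w_j\}$. If $J^t=\emptyset$, \textbf{return} $x^t$.
\STATE Release the blocks in $J^t$: set $I^{t+1}=I^t\setminus J^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N$ be the number of rounds, that is, of reduced problems solved, and let $S=\sum_t|J^t|$ be the number of released blocks. After termination we keep $I^t,x^t,u^t$ constant and $J^t$ empty. We put $F_t=F(x^t)$ and $\Delta_t=F_t-F^*$; both are nonincreasing. We ask:
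\begin{itemize}
\item[Q1:] How large are $N$ and $S$ on average?
\item[Q2:] Are the resulting bounds sharp?
\item[Q3:] Do they survive warm starts and general structure matrices?
\end{itemize}
The upper bounds use two assumptions.

\begin{assumption}\label{as:smooth}
The matrix $B$ has a right inverse $B^+$, and there are $L>0$ and an integer $s\ge1$ such that
\[
f(x+B^+h)\le f(x)+\langle\nabla f(x),B^+h\rangle+\tfrac L2\|h\|^2
\]
for all $x$ and all $h$ with at most $s$ nonzero blocks.
\end{assumption}

\begin{assumption}\label{as:noise}
There are constants $\sigma>0$ and $\lambda_j\ge0$, and a sigma-field $\cG_0$ which determines $f$, $I^0$ and $(w_j)_{j\notin I^0}$, with the following property. Given $\cG_0$, the weights $(w_j)_{j\in I^0}$ are independent and have densities $p_j$ on $(0,\infty)$ such that
\begin{equation}\label{eq:hazard}
p_j(v)\le\frac{\varphi_j(v)}{\sigma}\int_v^\infty p_j,\qquad\text{where }\ \varphi_j(v):=\min\{1,e^{(v-\lambda_j)/\sigma}\}.
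\end{equation}
\end{assumption}

\begin{remark}
\begin{itemize}
\item[1.] For the lasso with $f(x)=\frac12\|Ax-b\|^2$, one can take $L$ to be the largest eigenvalue of an $s\times s$ principal submatrix of $A^TA$. Small eigenvalues play no role. In general, if $\nabla f$ is $L_f$-Lipschitz and $B$ has full row rank, one can take $s=m$ and $L=L_f\|B^+\|^2$.
\item[2.] In the basic case of Assumption \ref{as:noise}, $f$ and $I^0$ are fixed and the weights are independent. With $\lambda_j=0$, condition \eqref{eq:hazard} says only that the hazard rate of $w_j$ is at most $1/\sigma$. A larger $\lambda_j$ records that $w_j$ is unlikely to be far below $\lambda_j$. For example, \eqref{eq:hazard} holds for $w_j=\lambda_j+\sigma E_j$ with $E_j$ standard exponential.
\end{itemize}
\end{remark}

\subsection{Estimates for a Single Round}

The first lemma involves no randomness.

\begin{lemma}\label{lem:det}
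Let Assumption \ref{as:smooth} hold. Let $I'\subseteq I$, and let $(x,u)$ and $(x',u')$ be KKT pairs of $P(I)$ and $P(I')$.
\begin{itemize}
\item[(a)] If $\theta\in[0,1]^m$ and $\sum_j\theta_j\le s$, then $\sum_j\theta_j\|u_j-u'_j\|^2\le2L(F(x)-F(x'))$.
\item[(b)] $F(x)-F^*\le\sum_j(\|u_j\|-w_j)\|B_jx^*\|$.
\item[(c)] If $B_jx^*\ne0$ for at most $s$ indices $j\in I$, then $F(x)-F^*\le\frac L2\sum_{j\in I}\|B_jx^*\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $\theta$ is a convex combination of indicators of sets $A$ with $|A|\le s$, so it suffices to treat one such set. By \eqref{eq:kkt},
\[
w_j\|B_jx\|-w_j\|B_jx'\|\ge\langle u'_j,B_j(x-x')\rangle
\]
for $j\notin I'$, and both sides vanish for $j\in I'$. Hence $F(x)-F(x')\ge\psi(x)-\psi(x')$, where $\psi=f+\langle u',B\,\cdot\rangle$. The function $\psi$ is minimized at $x'$, and $\nabla\psi(x)=B^T(u'-u)$. Let $h_j=(u_j-u_j')/L$ for $j\in A$ and $h_j=0$ otherwise. Then
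\[
\psi(x')\le\psi(x+B^+h)\le\psi(x)-\frac1{2L}\sum_{j\in A}\|u_j-u'_j\|^2 .
\]

(b) By convexity and \eqref{eq:kkt}, $f(x^*)\ge f(x)-\langle u,B(x^*-x)\rangle=F(x)-\langle u,Bx^*\rangle$. Add $\sum_jw_j\|B_jx^*\|$ and apply the Cauchy--Schwarz inequality.

(c) Let $h_j=B_jx^*$ for $j\in I$ and $h_j=0$ otherwise. The point $x^*-B^+h$ is feasible for $P(I)$. Moving to it from $x^*$ increases $f$ by at most $\langle u^*,h\rangle+\frac L2\|h\|^2$ and decreases the penalty by exactly $\langle u^*,h\rangle$.
\end{proof}

Part (a) with $I'=I$ shows that the multiplier of $P(I)$ is unique, even if the solution is not. In particular, it does not depend on the weights $(w_j)_{j\in I}$.

Let $\cG_t$ be generated by $\cG_0$, the sets $I^0,\dots,I^t$ and the weights $(w_j)_{j\notin I^t}$. It determines $u^0,\dots,u^t$ and $F_0,\dots,F_t$. For integers $t,r\ge1$, define
\[
M_j^t=\max_{\tau<t}\|u_j^\tau\|,\qquad
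G_t=\Big\{\sum_{j\in I^t}\varphi_j(\|u_j^t\|)\le s\Big\}\in\cG_t,
\]
and, with $\Omega_r=r(r+1)/2$ and $\Omega_0=0$,
\begin{equation}\label{eq:Y}
Y_{t,r}=\sum_{j\in I^t}\Big(r\,(\|u_j^t\|-w_j)-\Omega_{r-1}(w_j-M_j^t)\Big)_+ .
\end{equation}
Thus $Y_{t,r}$ measures the violations in round $t$, discounted by the slack which the same blocks had before. Since $w_j\ge M_j^t$ on $I^t$, only $j\in J^t$ contribute, and $Y_{t,r}$ is $\cG_{t+1}$-measurable.

\begin{lemma}\label{lem:prob}
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold, and let $t,r\ge1$.
\begin{itemize}
\item[(a)] Given $\cG_t$, the weights $(w_j)_{j\in I^t}$ are independent, and $w_j$ has the law $p_j$ conditioned on $w_j\ge M_j^t$.
\item[(b)] On the event $G_t$,
\[
\E[Y_{t,r}\mid\cG_t]\le\frac{2L}\sigma(F_{t-1}-F_t),\qquad
\PP(J^t\ne\emptyset\mid\cG_t)\le\frac{\sqrt{2Ls(F_{t-1}-F_t)}}\sigma .
\]
\end{itemize}
\end{lemma}

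\begin{proof}
(a) The vector $u^\tau$ is known given $\cG_\tau$. Passing to $\cG_{\tau+1}$ reveals, separately for each $j\in I^\tau$, whether $w_j<\|u^\tau_j\|$ and, if so, the value of $w_j$. The remaining weights stay independent and are conditioned on $w_j\ge\|u_j^\tau\|$. The claim follows by induction on $\tau$.

(b) For $j\in I^t$, put $\theta_j=\varphi_j(\|u_j^t\|)$ and $\delta_j=(\|u_j^t\|-M_j^t)_+\le\|u_j^t-u_j^{t-1}\|$. By (a) and \eqref{eq:hazard}, the conditional density of $v=w_j-M_j^t$ on $(0,\delta_j)$ is at most $\theta_j/\sigma$. The $j$-th term of \eqref{eq:Y} is $(r\delta_j-\Omega_rv)_+$, which vanishes for $v\ge\delta_j$. Its conditional expectation is therefore at most
\[
\frac{\theta_j}\sigma\int_0^\infty(r\delta_j-\Omega_rv)_+\,dv=\frac{\theta_j}{\sigma}\cdot\frac{r^2\delta_j^2}{2\Omega_r}\le\frac{\theta_j\delta_j^2}\sigma .
\]
Similarly, $\PP(j\in J^t\mid\cG_t)\le\theta_j\delta_j/\sigma$. On $G_t$, Lemma \ref{lem:det}(a) gives $\sum_j\theta_j\delta_j^2\le2L(F_{t-1}-F_t)$, and we also have $(\sum_j\theta_j\delta_j)^2\le s\sum_j\theta_j\delta_j^2$. Summing over $j$ proves both bounds.
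\end{proof}

\subsection{Upper Bounds on the Rounds and on the Released Blocks}

We measure the sparsity of the solution by
\[
K=\sum_{j\in I^0}\max\Big\{\varphi_j(\|u_j^*\|),\ \one\big[w_j\le\|u_j^*\|+\sigma\big]\Big\}\le m .
\]
Every $j\in I^0$ with $B_jx^*\neq0$ contributes $1$ to $K$. Proposition \ref{prop:logistic} below gives a converse on average. For real numbers $R>0$ and $1\le k\le m$, let
\[
\cE=\big\{K\le k,\ \text{and some solution }x^*\text{ has }\|B_jx^*\|\le R\text{ for all }j\in I^0\big\}.
\]
This event concerns only the solution of \eqref{eq:P}, and places no condition on the iterates.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold. Put $\kappa=LR/\sigma$ and suppose that $s\ge\min\{m,(3+\kappa^2)k\}$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:main}
\E[N\one_\cE]\le C\left(1+\frac{\log(2+\kappa k)}{\log(1+\kappa^{-1/2})}\right),\qquad
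\E[S\one_\cE]\le C(1+\kappa^{5/2})\,k .
\end{equation}
Moreover, with $\Lambda=\max\{2,1/(4\sqrt\kappa)\}$ and $T=\lceil4\Lambda\sqrt{2\kappa}\,\rceil$, every integer $\ell\ge0$ satisfies
\begin{equation}\label{eq:tail}
\PP(\cE,\ N>2\ell T+2)\le(1+\kappa s)\Lambda^{-\ell/2}.
\end{equation}
\end{theorem}

\begin{proof}
Decreasing $s$ preserves Assumption \ref{as:smooth}, so we may take $s=\min\{m,\lceil(3+\kappa^2)k\rceil\}\ge k$. Put $\gamma_i=\frac12LkR^2\Lambda^{-i}$, so that $2L\gamma_0/\sigma^2=\kappa^2k$.

\smallskip\noindent\emph{Step 1: few multipliers are far from optimal.}
On $\cE$, Lemma \ref{lem:det}(c) gives $\Delta_t\le\Delta_0\le\gamma_0$. Let
\[
D^t=\{j\in I^0\mid\|u_j^t-u_j^*\|>\sigma\}.
\]
By Lemma \ref{lem:det}(a), every $A\subseteq D^t$ with $|A|\le s$ has $|A|\le2L\Delta_t/\sigma^2\le\kappa^2k$. If $|D^t|>s$, then $s<m$, hence $s>\kappa^2k$, and a subset of size $s$ gives a contradiction. Therefore
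\begin{equation}\label{eq:D}
|D^t|\le2L\Delta_t/\sigma^2\le\kappa^2k\qquad\text{on }\cE .
\end{equation}
Since $\varphi_j(v+\sigma)\le3\varphi_j(v)$, we get $\sum_{j\in I^t}\varphi_j(\|u_j^t\|)\le\min\{m,3k+\kappa^2k\}\le s$. Thus $\cE\subseteq G_t$ for all $t\geq1$.

\smallskip\noindent\emph{Step 2: averaging over $T$ rounds.}
Fix an integer $a\ge0$. By Lemma \ref{lem:det}(b),
\[
\Omega_T\Delta_{a+T}\le\sum_{r=1}^Tr\Delta_{a+r}\le\sum_j\|B_jx^*\|\,c_j,\qquad
c_j:=\sum_{r=1}^Tr\,(\|u_j^{a+r}\|-w_j).
\]
The $r$-th term of $c_j$ is positive only if $j\in J^{a+r}$, which happens for at most one $r$. In that case $j\in I^0$, the earlier terms sum to at most $-\Omega_{r-1}(w_j-M_j^{a+r})$, and the later terms are nonpositive. So $c_j$ is at most the $j$-th term of $Y_{a+r,r}$. It follows that
\begin{equation}\label{eq:window}
\Omega_T\Delta_{a+T}\le R\sum_{r=1}^T\one_{G_{a+r}}Y_{a+r,r}\qquad\text{on }\cE .
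\end{equation}

\smallskip\noindent\emph{Step 3: geometric decrease of the gap.}
Both $\cE$ and $\Delta_t$ depend on unrevealed weights, so we cannot condition on them. Instead, for a fixed number $\gamma>0$, consider the event
\[
\mathcal A(a,\gamma)=\Big\{F_a-F_{a+T}\le\gamma,\quad\sum_{r=1}^T\one_{G_{a+r}}Y_{a+r,r}\ge\frac{\Omega_T\gamma}{\Lambda R}\Big\}\in\cG_{a+T+1}.
\]
The indicator $\chi_r=\one[F_a-F_{a+r}\le\gamma]$ is $\cG_{a+r}$-measurable, and $\sum_r\chi_r(F_{a+r-1}-F_{a+r})\le\gamma$. Hence Lemma \ref{lem:prob}(b) gives
\[
\E\Big[\sum_{r=1}^T\chi_r\one_{G_{a+r}}Y_{a+r,r}\ \Big|\ \cG_{a+1}\Big]\le\frac{2L\gamma}\sigma .
\]
On $\mathcal A(a,\gamma)$ all $\chi_r$ equal $1$. By Markov's inequality and $\Omega_T\ge T^2/2\ge16\kappa\Lambda^2$,
\begin{equation}\label{eq:bad}
\PP(\mathcal A(a,\gamma)\mid\cG_{a+1})\le\frac{2\kappa\Lambda}{\Omega_T}\le\frac1{8\Lambda}.
\end{equation}

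Now let $\ell\ge1$, and suppose that $\cE$ occurs and $\Delta_{2\ell T}>\gamma_\ell$. For $q=0,\dots,2\ell$, define $i_q$ by $\gamma_{i_q+1}<\Delta_{qT}\le\gamma_{i_q}$. Then $0\le i_0\le\dots\le i_{2\ell}\le\ell-1$, so $i_q=i_{q+1}$ for at least $\ell$ values of $q$. For each of these, \eqref{eq:window} shows that $\mathcal A(qT,\gamma_{i_q})$ occurs.

For any \emph{fixed} such sequence $(i_q)$, successive conditioning and \eqref{eq:bad} bound the probability that all of these events occur by $(8\Lambda)^{-\ell}$. There are $\binom{3\ell}{\ell-1}\le8^\ell$ sequences. Consequently,
\begin{equation}\label{eq:gap}
\PP(\cE,\ \Delta_{2\ell T}>\gamma_\ell)\le\Lambda^{-\ell},
\end{equation}
and this is trivially true for $\ell=0$.

\smallskip\noindent\emph{Step 4: exact termination.}
Let $t=2\ell T+1$. If $\Delta_{2\ell T}\le\gamma_\ell$, then $F_{t-1}-F_t\le\gamma_\ell$. By Lemma \ref{lem:prob}(b),
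\[
\PP(G_t,\ F_{t-1}-F_t\le\gamma_\ell,\ J^t\ne\emptyset)\le\frac{\sqrt{2Ls\gamma_\ell}}\sigma=\kappa\sqrt{sk}\,\Lambda^{-\ell/2}.
\]
Since $J^t=\emptyset$ implies $N\le t+1$, this and \eqref{eq:gap} prove \eqref{eq:tail}. Summing the tail gives
\[
\E[N\one_\cE]\le2+2T\sum_{\ell\ge0}\min\{1,(1+\kappa s)\Lambda^{-\ell/2}\}\le2+2T\Big(5+\frac{2\log(1+\kappa s)}{\log\Lambda}\Big).
\]
If $\kappa\ge1/64$, then $\Lambda=2$ and $T\le20\sqrt\kappa\le20/\log(1+\kappa^{-1/2})$. Otherwise $T=2$ and $1+\kappa^{-1/2}=1+4\Lambda\le\Lambda^4$. Together with $\kappa s\le4\kappa k+(\kappa k)^3$, this yields the first bound in \eqref{eq:main}.

\smallskip\noindent\emph{Step 5: the released blocks.}
By \eqref{eq:gap}, $\E[\Delta_{2\ell T}\one_\cE]\le2\gamma_0\Lambda^{-\ell}$. As $\Delta_t$ is nonincreasing, $\sum_t\E[\Delta_t\one_\cE]\le8T\gamma_0$. Each $j\in J^t$ either satisfies $w_j\le\|u_j^*\|+\sigma$ or belongs to $D^t$. Thus $S\le K+\sum_t|D^t|$, and \eqref{eq:D} gives $\E[S\one_\cE]\le(1+8T\kappa^2)k$. This proves the second bound.
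\end{proof}

For logistic noise, $K$ is controlled by the actual number of nonzero blocks. No margin between active and inactive blocks has to be assumed.

\begin{proposition}\label{prop:logistic}
Let $f$ be fixed and let Assumption \ref{as:smooth} hold. Let the weights be independent, with $w_j$ drawn from the distribution function $\Phi_j(v)=(1+e^{-(v-\lambda_j)/\sigma})^{-1}$ conditioned on being positive. Then \eqref{eq:hazard} holds. If $k^*$ is the least number of nonzero blocks of $Bx^*$ over all solutions $x^*$, then
\[
\E K\le5\Big(\E k^*+\sum_{j=1}^me^{-\lambda_j/\sigma}\Big).
\]
\end{proposition}

\begin{proof}
The hazard rate of $w_j$ is $\Phi_j/\sigma$, and $\Phi_j\le\varphi_j\le2\Phi_j$. This gives \eqref{eq:hazard}.

Let $\vartheta_j$ be the norm of the $j$-th block of the multiplier of $P(\{j\})$. It is independent of $w_j$. If $\vartheta_j\le w_j$, a KKT pair of $P(\{j\})$ is also one of $P(\emptyset)$, so $\|u_j^*\|=\vartheta_j$. If $\vartheta_j>w_j$, then $\|u_j^*\|<\vartheta_j$. In this case $B_jx^*\ne0$ for every solution, since otherwise $(x^*,u^*)$ would be a KKT pair of $P(\{j\})$. Hence $\|u_j^*\|\le\vartheta_j$ always, and
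\[
\E k^*\ge\sum_j\PP(w_j<\vartheta_j)\ge\sum_j\big(\E\Phi_j(\vartheta_j)-\Phi_j(0)\big).
\]
On the other hand, $\varphi_j(\|u_j^*\|)\le2\Phi_j(\vartheta_j)$ and
\[
\PP(w_j\le\|u^*_j\|+\sigma)\le\E\Phi_j(\vartheta_j+\sigma)\le3\,\E\Phi_j(\vartheta_j).
\]
Sum over $j$ and use $\Phi_j(0)\le e^{-\lambda_j/\sigma}$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[1.] If $\sigma\le\min_j\lambda_j/\log m$, Proposition \ref{prop:logistic} gives $\PP(K>k)\le\delta$ for $k=\min\{m,5(\E k^*+1)/\delta\}$. For fixed $\kappa$ and $\delta$, the bounds \eqref{eq:main} are then logarithmic and linear in the expected support size, with no further dependence on $m$.
\item[2.] We have $1/\log(1+\kappa^{-1/2})\le1+\sqrt\kappa$. Thus AS has the rate of an accelerated method for strong convexity modulus $\sigma/R$, although it uses no momentum and knows none of these parameters.
\item[3.] On $\cE$, \eqref{eq:D} gives $|J^t|\le(1+\kappa^2)k$. The theorem therefore also covers the variant in \cite{YLST} that releases all violators up to a cap $k_{\max}$ per round, if $k_{\max}\ge(1+\kappa^2)k$.
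\end{itemize}
\end{remark}

\subsection{A Matching Lower Bound}

For $s=k=m$ and $\kappa\le\sqrt m$, Theorem \ref{thm:upper} gives $O(1+\log m/\log(1+\kappa^{-1/2}))$ rounds. This order is attained throughout that range, which answers Q2 for the number of rounds.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, $0<\kappa\le\sqrt m$ and $\sigma=1/\kappa$. Let $B$ be the identity on $\R^m$, $I^0=[m]$, and $w_j=1+\sigma E_j$ with independent standard exponential $E_j$. There is a convex $f$ with $1$-Lipschitz gradient such that almost surely all solutions lie in $[0,1]^m$ and, with probability $1-o(1)$ uniformly in $\kappa$,
\[
N>\frac{\log m}{100\log(1+\kappa^{-1/2})}.
\]
\end{theorem}

\begin{proof}
Let $H$ be the integer part of the right-hand side. If $H=0$, take $f=0$. Otherwise let $b=\lceil\sqrt m\,\rceil$. Since $H=O(m^{1/4}\log m)$, we can arrange $Hb$ of the variables as $x_{hi}$, with layer $h\in[H]$ and position $i\in[b]$. The other variables do not occur in $f$ and stay at zero. Put $z_0=1/8$, $z_{H+1}=0$, $z_h=\frac1b\sum_ix_{hi}$ for $h\in[H]$, and
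\begin{equation}\label{eq:hard}
f(x)=\frac b{16}\sum_{h=0}^H(z_h-z_{h+1})^2+\sum_{h,i}\Big(\tfrac14(x_{hi}-\tfrac12)_+^2-x_{hi}\Big).
\end{equation}
Each of the two parts is convex with $\frac12$-Lipschitz gradient, and $F$ is level-bounded. The multiplier $u=-\nabla f(x)$ is
\[
u_{hi}=1+\eta_h-\tfrac12(x_{hi}-\tfrac12)_+,\qquad\eta_h:=\tfrac18(z_{h-1}-2z_h+z_{h+1}).
\]
If only variables in the first $t$ layers have been released, then $u_{hi}=1\le w_{hi}$ for $h\ge t+2$. By induction, $x^t$ vanishes outside the first $t$ layers. It remains to show that, with probability $1-o(1)$, every solution has $z_H\ne0$. This gives $N\ge H+1$.

Consider any solution $x$. By \eqref{eq:kkt}, $x_{hi}>0$ implies $\eta_h>0$, and $x_{hi}<0$ implies $\eta_h<-2$. Hence the sequence $(z_h)$ has neither a positive interior maximum nor a negative interior minimum. So $0\le z_h\le1/8$ and $|\eta_h|\le1/32$. This excludes negative entries, and for positive entries the equation $u_{hi}=w_{hi}$ gives $x_{hi}\le1$.

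If $\sigma E_{hi}<\eta_h$, then $u_{hi}\le w_{hi}$ forces $x_{hi}>1/2$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that the empirical distribution function of $b$ independent samples is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2b\epsilon^2}$. For $\epsilon=b^{-1/3}$, this holds in all layers with probability $1-o(1)$. Then, whenever $\eta_h>0$,
\[
1-e^{-\eta_h/\sigma}\le2z_h+\epsilon\le\tfrac12 .
\]
Therefore $\eta_h\le2\sigma(2z_h+\epsilon)$ for all $h\in[H]$. Put $y_h=z_h+\epsilon/2$, and define $g>1$ by $g+1/g=2+32\sigma$. The last inequality becomes
\[
y_{h-1}+y_{h+1}\le(g+1/g)\,y_h,\qquad h\in[H].
\]
Thus $y_h\le gy_{h+1}$ implies $y_{h-1}\le gy_h$. If $z_H=0$, then $y_H=y_{H+1}=\epsilon/2$, and backward induction gives $1/8\le y_0\le g^H\epsilon/2$. But $\sqrt g\le1+\sqrt{32\sigma}\le(1+\kappa^{-1/2})^6$, so $g^H\epsilon\le m^{0.12-1/6}$. This is a contradiction for large $m$.
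\end{proof}

\begin{remark}
Randomness is essential in Theorem \ref{thm:upper}. In \eqref{eq:hard}, take $b=1$, $H=m$ and all weights equal to $1$. The unique solution is $z_h=\frac18(1-\frac h{m+1})$, so $N=m+1$ although $L=R=1$.
\end{remark}

\subsection{Solution Paths and Augmented Lagrangian Subproblems}

We turn to Q3. Along a solution path, AS starts from the zero blocks of the solution for the previous weights $\beta w$, where $\beta>1$. Then $I^0$ depends on all the weights. A similar dependence arises in the augmented Lagrangian method, whose subproblems for an arbitrary $B$ are
\begin{equation}\label{eq:alm}
\min_{x,y}\quad f(x)+\langle z,Bx-y\rangle+\frac\rho2\|Bx-y\|^2+\sum_{j=1}^mw_j\|y_j\|,
\end{equation}
each followed by the update $z\leftarrow z+\rho(Bx-y)$. In both settings enough randomness remains.

\begin{proposition}\label{prop:warm}
Let $f$ be fixed, and let the weights be independent and satisfy \eqref{eq:hazard}.
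\begin{itemize}
\item[(a)] Let Assumption \ref{as:smooth} hold, let $x^\circ$ solve \eqref{eq:P} with weights $\beta w$, and put $I^0=\{j\mid B_jx^\circ=0\}$. Then Assumption \ref{as:noise} holds.
\item[(b)] Let $B$ be arbitrary. Start the augmented Lagrangian method from a fixed $z$ and a fixed index set. Solve each subproblem \eqref{eq:alm} by sieving the blocks of $y$, starting from the last index set of the preceding subproblem. Then every subproblem satisfies Assumptions \ref{as:smooth} and \ref{as:noise}, with $L=\rho$ and $s=m$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $u^I$ be the multiplier of $P(I)$ for the weights $\beta w$. It depends only on $(w_j)_{j\notin I}$. If $B_jx^\circ=0$ and $\|u^\emptyset_j\|=\beta w_j$, then $\beta w_j=\|u_j^{\{j\}}\|$, which has probability zero. So $I^0=\{j\mid\|u_j^\emptyset\|<\beta w_j\}$ almost surely. By \eqref{eq:kkt} and the uniqueness of multipliers, this set equals a given $I$ if and only if
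\[
\|u_j^I\|=\beta w_j\ \text{ for } j\notin I,\qquad\|u_j^I\|<\beta w_j\ \text{ for } j\in I .
\]
The first condition involves only the weights outside $I$. Given those weights, the second truncates each remaining weight from below, which preserves independence and \eqref{eq:hazard}. Let $\cG_0$ be generated by $I^0$ and $(w_j)_{j\notin I^0}$.

(b) Problem \eqref{eq:alm} has the form \eqref{eq:P} in the variable $(x,y)$. Its structure matrix $(x,y)\mapsto y$ has the right inverse $h\mapsto(0,h)$, for which $L=\rho$. With $v=Bx-y$, its objective is at least $F(x)+\langle z,v\rangle+\frac\rho2\|v\|^2-\sum_jw_j\|v_j\|$, so it is level-bounded. The next $z$ is the final multiplier of Algorithm \ref{alg:as}. By Lemma \ref{lem:prob}(a), the field $\cG_{m+1}$ of one subproblem can serve as $\cG_0$ for the next.
\end{proof}

\begin{remark}
In (a), $R$ has to bound only the blocks that have just entered the support. If the grid is fine enough that $\kappa\le k^{-c}$ for a constant $c>0$, Theorem \ref{thm:upper} gives $O(1+1/c)$ expected rounds per grid point.
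\end{remark}

\section{Adaptive Sieving and Enhanced Adaptive Sieving for Convex Clustering}

In \eqref{eq:cc}, $B$ has full row rank only if the graph is a forest. On other graphs, line 4 of Algorithm \ref{alg:as} distributes the multiplier over many edges according to their weights. A violation may then depend only on a sum of weights, which is concentrated. We show that this can defeat the logarithmic bound. EAS \cite[Algorithm 2]{YCST} produces the same index sets as AS and adds a test which can stop the method only at an optimal point, so we treat both at once.

\begin{theorem}\label{thm:cc}
For every integer $H\ge2$ there is an instance of \eqref{eq:cc} with $n\le65H^9$ points of norm at most $5$ in $\R^H$, on a graph of maximum degree $4$, with the following properties. Each weight is a constant plus an independent standard exponential variable. With probability $1-o(1)$ as $H\to\infty$, the solution has at most $H+1$ clusters and diameter at most $1$, while AS and EAS, started with all edges sieved, need at least $H+1>(n/65)^{1/9}$ rounds. This holds for every choice of multipliers by the solver.
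\end{theorem}

\begin{proof}
\emph{The instance.} Let $\alpha=100H^2$, $b=H^7$ and $\nu=2b/\sqrt{2\alpha^2+32H}$. Take disjoint vertex sets $V_0,\dots,V_H$, with $|V_0|=|V_H|=32H^2b$ and $|V_h|=b$ otherwise. Join the vertices of each $V_h$ by a path with weights $12b+E_j$. For $h\in[H]$, join $V_{h-1}$ to $V_h$ by a matching of $b$ edges, oriented towards $V_h$, with weights $1+E_j$. Here the $E_j$ are independent standard exponential variables. We call this matching the $h$-th bundle and denote its total weight by $W_h$. In terms of the unit vectors $e_1,\dots,e_H$, put
\[
c_0=c_{H+1}=0,\qquad c_1=(\sqrt2\,\alpha+2)e_1,\qquad c_h=\alpha(e_h-e_{h-1})\quad(2\le h\le H),
\]
and let $a_i=\nu(c_{h+1}-c_h)/|V_h|$ for $i\in V_h$. Since $\|c_h\|\le1.5\alpha$ and $\nu\le1.5b/\alpha$, we have $\|a_i\|\le5$.

Let $\epsilon=H/\alpha^2$, so that $b\epsilon^2=10^{-8}H$. By the Chernoff bound for sums of exponential variables, $|W_h/(2b)-1|\le\epsilon$ for all $h$ with probability $1-He^{-\Omega(H)}$. We work on this event. Then $W_h\le3b$, and $\omega_h:=W_h/\nu$ satisfies
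\begin{equation}\label{eq:radius}
2\alpha^2+16H\le\omega_h^2\le2\alpha^2+48H .
\end{equation}

\smallskip\noindent\emph{The reduced problems.}
Suppose that the released edges form a union of bundles, and let $(x,u)$ be a KKT pair of the reduced problem. Then $x$ has a constant value $\xi_h$ on each $V_h$. Let $U_h$ be the sum of the multipliers in the $h$-th bundle, let $U_0=U_{H+1}=0$, and put $Z_h=c_h+U_h/\nu$. Summing the first equation of \eqref{eq:kkt} over $V_h$ gives
\begin{equation}\label{eq:blocks}
|V_h|\,\xi_h=\nu(Z_{h+1}-Z_h),\qquad Z_0=Z_{H+1}=0 .
\end{equation}
In particular, $x$ determines every $U_h$. Consider the strictly convex function
\[
Q(Z_1,\dots,Z_H)=\sum_{h=0}^H\frac{\|Z_{h+1}-Z_h\|^2}{|V_h|}.
\]
By \eqref{eq:blocks}, $-\nabla_{Z_h}Q=\frac2\nu(\xi_h-\xi_{h-1})$. This vector vanishes for a sieved bundle. For a released bundle, \eqref{eq:kkt} shows that $Z_h$ lies in the ball
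\begin{equation}\label{eq:ball}
\|Z_h-c_h\|\le\omega_h
\end{equation}
and that the vector belongs to the normal cone of this ball at $Z_h$. Hence $Z$ is the unique minimizer of $Q$ subject to \eqref{eq:ball} for the released bundles.

The choice $Z_1=\dots=Z_H=(2,\dots,2)$ satisfies \eqref{eq:ball} for all $h$, so $Q(Z)\le8H/|V_0|$. This gives $\|Z_1\|^2\le8H$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
\sum_{h=1}^{H-1}\|Z_{h+1}-Z_h\|\le\frac12,\qquad\|Z_h\|^2\le16H,\qquad\|U_h\|\le3b .
\end{equation}

\smallskip\noindent\emph{The sieving step.}
In a sieved bundle, the excesses $(\|u_j\|-w_j)_+$ sum to at least $(\|U_h\|-W_h)_+$. Their squares therefore sum to at least $(\|U_h\|-W_h)_+^2/b$, with equality only if every excess equals $(\|U_h\|-W_h)_+/b$.

Equality is attained by suitable nonnegative multiples of $U_h$. With this choice, the norms of the multipliers in each bundle, sieved or released, sum to at most $3b$. Also, $\sum_{i\in V_h}\|x_i-a_i\|=\|U_{h+1}-U_h\|\le6b$. The residuals left at the vertices of $V_h$ thus sum to zero and have total norm at most $12b$. They can be routed along the path in $V_h$ with no excess.

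So all these lower bounds are attained simultaneously, and every minimizer in line 4 attains them. The algorithm therefore releases exactly the bundles that violate \eqref{eq:ball}, each in its entirety, and no path edge.

\smallskip\noindent\emph{Counting the rounds.}
Suppose that, at the start of round $t<H$, only bundles with $h\le t$ have been released. Orthogonal projection onto $\mathrm{span}\{e_1,\dots,e_t\}$ preserves their constraints and does not increase $Q$. By uniqueness, all $Z_h$ lie in this subspace. For $h\ge t+2$, \eqref{eq:radius} and \eqref{eq:Z} give
\[
\|Z_h-c_h\|^2=\|Z_h\|^2+2\alpha^2\le\omega_h^2 .
\]
Hence only bundles with $h\le t+1$ have been released at the start of round $t+1$. By induction, our supposition holds for every $t<H$.

If $x^t$ were optimal for some $t<H$, then \eqref{eq:ball} would hold for all $h$, because $x^t$ determines the $U_h$. For $h=1$, this gives $(Z_1)_1\ge7/4$, as $\omega_1\le\sqrt2\,\alpha+1/4$. For $h\ge2$, expanding the square in \eqref{eq:ball} gives
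\[
(Z_h)_h\ge(Z_h)_{h-1}-\frac{24H}\alpha\ge(Z_{h-1})_{h-1}-\|Z_h-Z_{h-1}\|-\frac{24H}\alpha .
\]
By \eqref{eq:Z}, $(Z_H)_H\ge7/4-1/2-0.24>0$. This contradicts $Z_H\in\mathrm{span}\{e_1,\dots,e_t\}$, so neither method stops before round $H$.

Finally, no path edge is ever released, so the solution is constant on each $V_h$. By \eqref{eq:blocks} and \eqref{eq:Z}, its values satisfy $\|\xi_h\|\le12\sqrt H/\alpha\le1/2$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:cc}, the loss is perfectly conditioned and $R=\sigma=1$, so the obstruction comes from $B$. Proposition \ref{prop:warm}(b) nevertheless applies to every graph, with $\kappa=\rho R/\sigma$ for each subproblem. In that scheme the data points are not merged. Instead, $x$ can be eliminated from \eqref{eq:alm} with the fixed matrix $\mathrm{Id}+\rho B^TB$, which leaves only the released blocks of $y$ as unknowns. The proposition does not bound the number of outer iterations.
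\end{remark}

\section{Conclusion}

We have analyzed adaptive sieving under independent random weights with bounded hazard rate. For structure matrices of full row rank, the expected number of rounds is logarithmic, with a sharp dependence on $LR/\sigma$, and the number of released blocks is proportional to the sparsity. For convex clustering on general graphs, the same randomness does not prevent polynomially many rounds. Our analysis assumes that the reduced problems are solved exactly, and the clustering instance has growing dimension. It remains open to treat inexact solves, and to determine the number of rounds for nearest neighbor graphs of random points in a fixed dimension.

\end{document}
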